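# The Minimax Dynamic Regret of Strongly Convex Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax dynamic regret for adversarial strongly convex losses on an interval, including its leading constant. With $T$ rounds, curvature $\mu$, gradient bound $G$ and comparator path length $P$, the regret is $(c_\star+o(1))(G^4TP^2/\mu)^{1/3}$, where $c_\star=\frac32\omega^{2/3}\approx1.6936$ and $\omega\tanh\omega=1$. The same constant governs squared-loss prediction and, with $\ell_1$ path length, boxes of any fixed dimension. It is attained without knowing $P$. We also find the exact constant for comparators of bounded speed. Finally, for Euclidean path length on a general convex set, we give a gradient method with a state-dependent learning rate whose leading term has no logarithmic factor and no dependence on the dimension. The exact constants come from a control problem whose Hamilton–Jacobi–Bellman equation reduces to a linear ODE.

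## 1 Introduction

How much must an online learner lose against the best model in hindsight? For strongly convex losses and a fixed model, the answer is known precisely: the minimax regret is $(1+o(1))\frac{G^2}{2\mu}\log T$ [1].

What happens when the best model moves? The standard measure is then *dynamic regret*, in which the learner competes with every sequence of models of path length at most $P$ [20]. Baby and Wang [2, 3] showed that the regret grows as $T^{1/3}P^{2/3}$ up to polylogarithmic factors. This leaves two questions. What is the actual asymptotic value of the game? And are the logarithmic factors needed in general dimension?

We approach these questions with an idea of Fahrbach, Javanmard, Mirrokni and Worah [7], who tune the learning rate of SGD on stochastic data with a drifting optimum. They pass to a diffusion limit and use Itô's lemma to obtain a closed equation for one scalar, in which the drift appears only through its size. They then solve the resulting control problem, whose optimal policy is greedy. Their scalar is the mean squared error. This has no analogue in an adversarial game, where the comparator is chosen in hindsight. We find a different scalar for which the same program works.

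Our results are as follows.

**Bounded path length.** On an interval, the minimax regret is
$$(c_\star+o(1))\Big(\frac{G^4TP^2}{\mu}\Big)^{1/3},\qquad c_\star=\tfrac32\,\omega^{2/3},$$
where $\omega=1.19967\ldots$ is the positive root of $\omega\tanh\omega=1$. The upper bound is non-asymptotic and holds for all $P$ at once. The result extends to squared-loss prediction and to boxes.

**Bounded speed.** If the comparator moves by at most $\gamma$ per round on an interval, the minimax regret is $(1+o(1))\,T\,(G^4\gamma^2/(2\mu))^{1/3}$.

**Euclidean path length.** On a convex set of any dimension, the coefficient of $(G^4TP^2/\mu)^{1/3}$ lies between $c_\star$ and $30$. For known $P$, the algorithm stores two vectors and uses one gradient and one projection per round. We do not determine the exact Euclidean coefficient in dimension two or more.

Section 2 defines the games. Sections 3, 4 and 5 treat the three settings in turn, and the appendix contains the proofs.

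### 1.1 Related work

Baby and Wang obtained the rate $\tilde O(T^{1/3}P^{2/3})$ with $\ell_1$ path length, first for improper learners [2] and then for proper ones [3]. Later approaches use mixability [19], a reduction to switching regret [17], or interval regret [18]. Li et al. [12] determine the dimension dependence for exp-concave losses up to logarithms. To our knowledge, the upper bounds in this line of work all carry polylogarithmic factors. Entropy methods [14] give orders of growth for scalar regression, but not sharp constants.

The closest exact results are the static value of Abernethy et al. [1] and the minimax strategy of Koolen et al. [11] for squared loss with a *quadratic* penalty on the comparator's increments. In both cases the value function is quadratic. This structure is lost for path length.

**Connections to universal coding.** Our lower bounds pass through the Gaussian Shtarkov integral, which Mourtada [13] expresses through intrinsic volumes. These volumes are known for monotone and Lipschitz classes [8, 10], so the Gaussian analogue of our bounded-speed constant can be read off from those papers. We are not aware of a corresponding evaluation for total variation balls.

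### 1.2 Overview of techniques

We summarize the past by a concave *work function* $R$. The value $R(\theta)$ is the largest regret, net of a movement charge, of a comparator that now sits at $\theta$. This is the usual dynamic program of online algorithms and of the fused lasso [9]. Our main new tool is the potential
$$\Phi_\phi(R)=\int_{\mathbb R}e^{R(\theta)}\,\phi(R'(\theta))\,d\theta .\tag{1}$$
It is an exponential-weights potential in which each weight also depends on the *slope* of the work function. Both a new loss and a movement of the comparator act on (1) through simple operations on $\phi$.

For the lower bounds, a modified $\phi$ makes (1) grow in expectation under Gaussian labels. We transfer this to bounded labels by smoothing and Taylor expansion, as in PDE analyses of prediction with experts [6].

The Euclidean algorithm replaces the work function by an upper envelope described by two vectors. From parameter-free learning [4, 5] it borrows a moving center and a gradient correction for constraints.

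## 2 Problem formulation: Minimax dynamic regret

The **convex game** is played on a compact convex set $\Theta\subset\mathbb R^d$ with more than one point. In round $t$ the learner picks $x_t\in\Theta$. Nature sees $x_t$ and picks a $\mu$-strongly convex loss $\ell_t$, together with a subgradient $g_t$ at $x_t$ satisfying $\|g_t\|\le G$. As in [1], the gradient is bounded only at the played point. We assume $\operatorname{diam}\Theta\le 2G/\mu$, which is automatic if some $\mu$-strongly convex function is $G$-Lipschitz on $\Theta$.

Measuring distances in units of $G/\mu$ and losses in units of $G^2/\mu$, **we take $\mu=G=1$ from now on.** Then $\operatorname{diam}\Theta\le2$, and for all $\theta\in\Theta$,
$$\ell_t(x_t)-\ell_t(\theta)\le\langle g_t,x_t-\theta\rangle-\tfrac12\|x_t-\theta\|^2\le\tfrac12 .\tag{2}$$

In the **squared-loss game**, $\Theta=[-1,1]$ and $\ell_t(\theta)=\frac12(\theta-y_t)^2$. Nature picks $y_t\in[-1,1]$ after seeing $x_t$.

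**Definition 1 (Minimax dynamic regret).** For $u=(u_1,\dots,u_T)\in\Theta^T$, let
$$\operatorname{Reg}_T(u)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_t)\big),\qquad P(u)=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.$$
The value $V_T(P)$ is the infimum over learners of the supremum over nature of $\max_{P(u)\le P}\operatorname{Reg}_T(u)$. The value $V_T^{\rm sp}(\gamma)$ is defined in the same way under the constraint $\|u_{t+1}-u_t\|\le\gamma$ for all $t$.

## 3 Bounded path length

Let $\Theta$ be an interval of length $D\le2$. We charge the comparator $\lambda$ per unit of movement, which corresponds to the operator
$$(\mathcal E_\lambda R)(\theta)=\max_{v\in\mathbb R}\{R(v)-\lambda|\theta-v|\}.$$

The next two paragraphs explain where the constant comes from. They are motivation only, and the proofs do not use them.

Replace the gradients in (2) by Brownian increments. Between applications of $\mathcal E_\lambda$, the work function obeys $dR=(x-\theta)\,dW-\frac12(x-\theta)^2d\tau$. Itô's lemma gives
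$$d\big[e^R\phi(R')\big]=e^R\Big[\tfrac12\phi''(R')\,d\tau+\big((x-\theta)\phi(R')-\phi'(R')\big)\,dW\Big].$$
The drift does not depend on the control $x$, so the learner can use $x$ to cancel the $dW$ term in $\Phi_\phi$. If $\frac12\phi''=\beta\phi$, we obtain the closed equation $d\Phi_\phi=\beta\Phi_\phi\,d\tau$. The even solution is $\phi(r)=\cosh(kr)$, with $\beta=k^2/2$.

The operator $\mathcal E_\lambda$ replaces the two tails of $R$ by lines of slope $\pm\lambda$. A linear tail of slope $r$ contributes to (1) in proportion to $\phi(r)/|r|$. The replacement therefore costs nothing if $\lambda$ minimizes $\phi(r)/r$, that is, if $k\lambda=\omega$. This suggests the regret
$$\min_{\lambda>0}\Big\{\lambda P+\frac{\omega^2T}{2\lambda^2}\Big\}=c_\star(TP^2)^{1/3}.$$

### 3.1 Upper bound on the regret

Algorithm 1 implements this policy in discrete time and mixes over $\lambda$.

> **Algorithm 1.** For $j=1,\dots,T$, set
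> $$k_j=\sqrt{2j/T},\qquad\lambda_j=\omega/k_j,\qquad p_j=\frac1{j(j+1)(D+2\cosh(\omega)/\lambda_j)},$$
> and $R_{j,1}(\theta)=-\lambda_j\operatorname{dist}(\theta,\Theta)$. In round $t$:
>
> 1. Define a measure $\pi_t$ on $\mathbb R$ by
> $$\int h\,d\pi_t=\sum_jp_je^{-(t-1)j/T}\cdot\frac12\sum_\pm\int e^{R_{j,t}(\theta)\pm k_jR'_{j,t}(\theta)}\,h(\theta\pm k_j)\,d\theta .$$
> 2. Let $\chi_t(x)=\int\sinh(x-z)e^{-(x-z)^2/2}\,\pi_t(dz)$. Play a zero $x_t\in\Theta$ of $\chi_t$. If there is none, play the left endpoint when $\chi_t>0$ and the right endpoint when $\chi_t<0$.
> 3. Set $\hat g_t=0$ if $g_t\chi_t(x_t)>0$, and $\hat g_t=g_t$ otherwise. Let $\rho_t(\theta)=\hat g_t(x_t-\theta)-\frac12(x_t-\theta)^2$.
> 4. Set $R_{j,t+1}=\mathcal E_{\lambda_j}(R_{j,t}+\rho_t)$ for every $j$.

**Theorem 2.** *In the convex game on an interval, Algorithm 1 satisfies, for every $u\in\Theta^T$,*
$$\operatorname{Reg}_T(u)\le\mathcal R+1+2\log\Big(2+\frac{\mathcal R}3\Big)+\log\Big(1+\frac{\sqrt T}2\Big),\qquad \mathcal R:=c_\star\big(TP(u)^2\big)^{1/3}.$$
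*The same bound is attainable in the squared-loss game.*

**Remark 3.** For a static comparator the bound is $\frac12\log T+O(1)$, which agrees with [1]. Each $R_{j,t}$ has $O(t)$ pieces of degree at most two, so $\chi_t$ is a sum of polynomially many Gaussian integrals.

### 3.2 Lower bound on the regret

For a bounded set $\mathcal U$ in a finite-dimensional inner product space, with $\xi$ a standard Gaussian vector, define
$$S(\mathcal U)=\log\mathbb E\exp\sup_{u\in\mathcal U}\big(\langle u,\xi\rangle-\tfrac12\|u\|^2\big).$$
For families of functions we use the $L^2$ inner product on their span. The next proposition shows that nature can force regret close to $S$. In the convex game it allows any dimension, and we choose coordinates so that $[-r_0,r_0]e_1\subseteq\Theta$ for some $r_0>0$.

**Proposition 4.** *Let $\mathcal F$ be a finite set of bounded, piecewise continuous functions on $[0,n]$, where $n$ is an integer, and let $\epsilon>0$. In either game, for all sufficiently large integers $M$, nature can force*
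$$\max_{f\in\mathcal F}\operatorname{Reg}_{nM}(u^f)\ge S(\mathcal F)-\epsilon,\qquad u^f_t:=M^{-1/2}f(t/M)\,e_1,$$
*whatever the learner plays.*

Let $\mathcal U^\circ(n,p)$ be the set of $u\in\mathbb R^n$ for which the path $(0,u_1,\dots,u_n,0)$ has length at most $p$.

**Proposition 5.** *For every $0<c<c_\star$, there are $n$ and $p>0$ with $S(\mathcal U^\circ(n,p))>c(np^2)^{1/3}$.*

Playing such an instance repeatedly gives the lower bound.

**Theorem 6.** *In the convex game in any dimension, and in the squared-loss game,*
$$V_T(P)\ge(c_\star-o(1))(TP^2)^{1/3}\qquad\text{as }TP^2\to\infty\text{ and }P/T\to0 .$$

**Corollary 7.** *Suppose $T\to\infty$, $P/T\to0$ and $TP^2/\log^3T\to\infty$. In the convex game on an interval, and in the squared-loss game,*
$$V_T(P)=(c_\star+o(1))(TP^2)^{1/3}.$$
*For the variant of the convex game on a fixed $d$-dimensional box with sides at most $2$, with $\|g_t\|_\infty\le1$ and $\ell_1$ path length, the value is $(c_\star+o(1))(dTP^2)^{1/3}$.*

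**Remark 8.** The squared-loss lower bound only uses comparators in $[-r_0,r_0]$, for any fixed $r_0>0$. On that interval the losses are $(1+r_0)$-Lipschitz. So even if gradients are bounded on all of $\Theta$, no bound that holds for every interval can have a leading constant below $c_\star$.

## 4 Bounded speed

Under a speed limit, the movement operator is $(\mathcal D_\gamma R)(\theta)=\max_{|v-\theta|\le\gamma}R(v)$. Its effect on (1) is to add $\gamma\phi(0)|r|$ to $\phi(r)$. The ODE of Section 3 becomes
$$\tfrac12\phi''(r)+\gamma\phi(0)|r|=\beta\phi(r).$$
It is solved by $\phi(r)=k|r|+e^{-k|r|}$, with $k=(2\gamma)^{1/3}$ and $\beta=k^2/2$.

**Theorem 9.** *In the convex game on an interval, for all sufficiently small $\gamma$,*
$$V^{\rm sp}_T(\gamma)\le\tfrac12(2\gamma)^{2/3}T+O\big(\gamma T+\log(1/\gamma)\big).$$
*Moreover, $V^{\rm sp}_T(\gamma)\ge(\frac12-o(1))(2\gamma)^{2/3}T$ as $\gamma\to0$ and $T\gamma^{2/3}\to\infty$.*

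**Remark 10.** For unit noise and small error $v$, the controlled equation of [7] reads $v'=-v^2+2\gamma\sqrt v$, with learning rate $v$. Its stationary regret per round is $v/2=\frac12(2\gamma)^{2/3}$. There this number is an upper bound for SGD on stochastic data. By Theorem 9 it is also the value of the adversarial game, over all learners.

## 5 Euclidean path length

Now let $\Theta$ have any dimension. The policy of [7] raises the learning rate with the squared error, which it computes from the sizes of the shifts. We do not know these sizes, so we use the displacement $w_t$ from a slowly moving center $m_t$ as a proxy for the error.

> **Algorithm 2.** Given $\lambda\ge100$, set $\lambda_t=\min\{\lambda,\sqrt{9999+t}\}$ and $s_1=0$, and choose $m_1\in\Theta$. In round $t$:
>
> 1. Set $\eta_t=100/(\lambda_t^2-\|s_t\|^2)$ and $w_t=\eta_ts_t$.
> 2. Play $x_t=\Pi_\Theta(m_t+w_t)$, and let $\nu_t=m_t+w_t-x_t$.
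> 3. Let $\hat g_t$ be the projection of $g_t$ onto $\{g:\langle g,\nu_t\rangle\ge0\}$.
> 4. Set $s_{t+1}=s_t-\hat g_t-\nu_t$ and $m_{t+1}=m_t+\dfrac{\|x_t-m_t\|}{10\lambda_t}(x_t-m_t)$.

The derivative of $w_t$ with respect to $s_t$ is $\eta_tI+w_tw_t^{\mathsf T}/50$. The effective learning rate along $w_t$ therefore grows with $\|w_t\|^2$.

**Theorem 11.** *In the convex game, Algorithm 2 is well defined, and for every $u\in\Theta^T$,*
$$\operatorname{Reg}_T(u)\le3\lambda P(u)+\frac{410\,T}{\lambda^2}+410\big(1+\log(1+T)\big).$$
*Consequently,*
$$V_T(P)\le30(TP^2)^{1/3}+300P+410\big(1+\log(1+T)\big).$$
*Without knowing $P$, a combination of $O(\log 2T)$ copies attains $O\big((TP(u)^2)^{1/3}+\log 2T\big)$ for all $u$, with an absolute constant.*

The term $300P$ is of lower order when $P=o(T)$. Together with Theorem 6, this shows that the leading term needs neither a logarithm nor a factor depending on the dimension.

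## Conclusion

Weighting a work function by its slope turns dynamic regret on an interval into a linear eigenvalue problem. This gives the exact constants for bounded path length and for bounded speed. A two-vector approximation keeps the optimal order in every dimension. It remains open whether the Euclidean coefficient equals $c_\star$ in dimension two or more.

## A Proofs for bounded path length

Lemmas 12–15 are stated in Appendix D.

### A.1 Proof of Theorem 2

Let $\Phi_j$ be the potential (1) with $\phi(r)=\cosh(k_jr)$, and let $c_j=\cosh(\omega)/\lambda_j$. The function $\cosh(s)/s$ decreases on $(0,\omega]$ and increases afterwards. Hence
$$\cosh(k_jr)\ge c_j|r|\quad\text{for all }r,\text{ with equality at }|r|=\lambda_j.\tag{3}$$
Define
$$\Psi_t=\pi_t(\mathbb R)=\sum_jp_je^{-(t-1)j/T}\,\Phi_j(R_{j,t}).$$
Since $\Phi_j(R_{j,1})=D+2c_j$, we have $\Psi_1\le1$.

The function $\rho_t$ is quadratic with second derivative $-1$, so
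$$\rho_t(\theta)\pm k_j\rho_t'(\theta)=\rho_t(\theta\pm k_j)+k_j^2/2 .$$
Recall that $k_j^2/2=j/T$. Lemma 12(ii), (3) and this identity give
$$\Psi_{t+1}\le\sum_jp_je^{-tj/T}\,\Phi_j(R_{j,t}+\rho_t)=\int e^{\rho_t}\,d\pi_t .\tag{4}$$

For $|g|\le1$ we have $e^{g\Delta}\le\cosh\Delta+g\sinh\Delta$. Also, $\cosh\Delta\le e^{\Delta^2/2}$. The right side of (4) is therefore at most $\Psi_t+\hat g_t\chi_t(x_t)$. Lemma 13 and (2) now give
$$\Psi_{t+1}\le\Psi_t,\qquad \ell_t(x_t)-\ell_t(\theta)\le\rho_t(\theta)\quad(\theta\in\Theta).\tag{5}$$

In the squared-loss game, we instead choose $x_t$ by applying Lemma 15 to $\pi_t/\Psi_t$, and set $\rho_t(\theta)=\frac12(x_t-y_t)^2-\frac12(\theta-y_t)^2$. Then (4) and (5) hold again.

Put $u_{T+1}=u_T$. By construction, $R_{j,1}(u_1)=0$ and
$$R_{j,t+1}(u_{t+1})\ge R_{j,t}(u_t)+\rho_t(u_t)-\lambda_j|u_{t+1}-u_t|.$$
Thus $\operatorname{Reg}_T(u)\le\lambda_jP(u)+\max R_{j,T+1}$. By Lemma 12(i), (3) and $\Psi_{T+1}\le1$,
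$$2c_je^{\max R_{j,T+1}}\le\Phi_j(R_{j,T+1})\le e^j/p_j.$$
Since $D/(2c_j)\le\lambda_1/\cosh\omega\le\sqrt T/2$, every $j\le T$ satisfies
$$\operatorname{Reg}_T(u)\le\lambda_jP(u)+j+\log(j(j+1))+\log(1+\sqrt T/2).$$

Take $j=\lfloor\mathcal R/3\rfloor+1$. The identity $TP(u)^2=8\mathcal R^3/(27\omega^2)$ gives $\lambda_jP(u)\le2\mathcal R/3$, and the claim follows if $j\le T$. If $j>T$, then $\mathcal R\ge3T$, while the regret is at most $2T$ in either game. ∎

### A.2 Proof of Proposition 4

Put $\delta=M^{-1/2}$ and $N=nM$. Let $v_t\in\mathbb R^{\mathcal F}$ have entries $\delta f(t/M)$, and let $v_t^2$ be its entrywise square. Define $\sigma(z)=\alpha^{-1}\log\sum_fe^{\alpha z_f}$, with $\alpha$ large enough that $\max_fz_f\le\sigma(z)\le\max_fz_f+\epsilon/2$. For independent standard Gaussians $\xi_i$, let
$$A_t(z)=\log\mathbb E\exp\sigma\Big(z+\sum_{i=t+1}^N\big(\xi_iv_i-\tfrac12v_i^2\big)\Big).$$

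Each $A_t$ is convex and satisfies $A_t(z+c\mathbf 1)=A_t(z)+c$. The derivatives of $e^\sigma$ of orders one to three are bounded by a constant times $e^\sigma$. Hence the derivatives of $A_t$ of these orders are bounded, uniformly in $t$, $z$ and $M$.

The Gram matrix of the sequences $u^f$ converges to that of $\mathcal F$, so $A_0(0)\ge S(\mathcal F)-o(1)$. Also $A_N=\sigma$. Evaluate $A_t$ at the vector of regrets against the sequences $u^f$. Since $N\delta^3\to0$, it suffices to show that nature can keep this quantity from falling by more than $O(\delta^3)$ per round.

Let $z$ be the vector of regrets before round $t$, and put $h(s)=A_t(z+sv_t-\frac12v_t^2)$. Then
$$a:=h'(0)=O(\delta),\qquad 0\le b:=h''(0)=O(\delta^2),\qquad |h'''|=O(\delta^3).$$
The third derivative of $e^h$ at $s$ is $O(\delta^3)e^{h(0)+O(\delta|s|)}$. Taylor's theorem gives
$$A_{t-1}(z)=\log\mathbb Ee^{h(\xi_t)}=h(0)+\tfrac12(a^2+b)+O(\delta^3).$$

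Suppose the learner plays $x$, and nature answers with $\frac12\|\theta-y\|^2$, where $\|y\|\le3$. Write $y^{(1)}$ for the first coordinate of $y$. The new regret vector $z'$ satisfies $A_t(z')=h(y^{(1)})+\frac12\|x\|^2-\langle x,y\rangle$. Therefore
$$A_t(z')-A_{t-1}(z)=\tfrac12\|x-y\|^2-\tfrac12\|ae_1-y\|^2+\tfrac b2\big((y^{(1)})^2-1\big)+O(\delta^3).\tag{6}$$

In the squared-loss game, nature takes $y=1$ if $x\le a$, and $y=-1$ otherwise. For small $\delta$ we have $|a|\le1$, so (6) is at least $-O(\delta^3)$.

In the convex game, nature takes $y=x+q$ for a unit vector $q$, which respects the gradient bound. Let $L=\|ae_1-x\|$. The first two terms of (6) equal $\langle ae_1-x,q\rangle-L^2/2$. Since $\|x\pm r_0e_1\|\le2$, we have $\|x\|^2\le4-r_0^2$. So $L$ is bounded away from $2$ for small $\delta$. There are two cases.

- If $L-L^2/2>b/2$, take $q=(ae_1-x)/L$. Then (6) is at least $-O(\delta^3)$.
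- Otherwise $L=O(\delta^2)$. Take $q=\pm e_1$ with $\langle ae_1-x,q\rangle\ge0$. Then $(y^{(1)})^2-1=O(\delta)$, and (6) is again at least $-O(\delta^3)$. ∎

### A.3 Proof of Proposition 5

Suppose instead that $S(\mathcal U^\circ(n,p))\le c(np^2)^{1/3}$ for all $n$ and $p$. Write $P_0(u)=|u_1|+P(u)$, and for $\lambda\ge1$ define
$$Z_n=\mathbb E\exp\max_{u\in\mathbb R^n}\big(\langle u,\xi\rangle-\tfrac12\|u\|^2-\lambda P_0(u)\big).$$
We bound the growth rate of $Z_n$ from both sides.

*Upper bound.* For an integer $p\ge1$, cover $[-p,p]$ by $p$ intervals of length $2$. Split $\{u:P_0(u)\le p\}$ into $p$ classes according to the interval containing $u_n$. A member of a class, followed by the reversal of any member of the same class, belongs to $\mathcal U^\circ(2n,2p+2)$. By Lemma 14, each class has $S\le c(n(p+1)^2)^{1/3}$. Grouping paths by $p-1\le P_0(u)\le p$ gives
$$Z_n\le\sum_{p\ge1}p\exp\big(c(n(p+1)^2)^{1/3}-\lambda(p-1)\big).$$
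For $0<\lambda'<\lambda$ and $q\ge0$, we have $c(nq^2)^{1/3}\le\lambda'q+4c^3n/(27\lambda'^2)$. Apply this with $q=p+1$, sum the series, and let $\lambda'\uparrow\lambda$. We obtain
$$\limsup_{n\to\infty}\frac{\log Z_n}n\le\frac{4c^3}{27\lambda^2}.\tag{7}$$

*Lower bound.* Fix $0<\omega'<\omega$, put $k=\omega'/\lambda$, and let
$$\phi(r)=\begin{cases}\cosh(kr),&|r|\le\lambda,\\ |r|\cosh(\omega')/\lambda,&|r|\ge\lambda .\end{cases}$$
Since $\cosh(s)/s$ decreases on $[\omega',\omega]$, we have $\phi(r)\ge\cosh(kr)$ for $|r|\le\lambda\omega/\omega'$. For $|r|\le\lambda$, symmetry of the Gaussian then gives
$$\mathbb E\phi(r+\xi_1)\ge\kappa_\lambda\phi(r),\qquad\kappa_\lambda:=\mathbb E\big[\cosh(k\xi_1)\,\mathbf 1\{|\xi_1|\le\lambda(\omega/\omega'-1)\}\big].$$
As $\lambda\to\infty$, we have $\kappa_\lambda=e^{k^2/2}-e^{-\Omega(\lambda^2)}$. Hence $\lambda^2\log\kappa_\lambda\to\omega'^2/2$.

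Let $R_1(\theta)=-\lambda|\theta|$ and $R_{t+1}=\mathcal E_\lambda(R_t+\xi_t\theta-\theta^2/2)$. Each $R_t$ is $\lambda$-Lipschitz, and $Z_n=\mathbb Ee^{\max R_{n+1}}$. The equality case of Lemma 12(ii), together with Lemma 12(iv), yields
$$\mathbb E\Phi_\phi(R_{n+1})\ge\kappa_\lambda^n\,\Phi_\phi(R_1).$$

A $1$-strongly concave function with maximum $R^*$ at $\theta^*$ lies below $R^*+\frac12-|\theta-\theta^*|$. For $\lambda\ge1$, the operator $\mathcal E_\lambda$ preserves this bound and the maximum. Therefore
$$\Phi_\phi(R_{n+1})\le2\sqrt e\,\cosh(\omega)\,e^{\max R_{n+1}},$$
and so $\liminf_n n^{-1}\log Z_n\ge\log\kappa_\lambda$.

Compare this with (7), let $\lambda\to\infty$, and then let $\omega'\uparrow\omega$. We get $\omega^2/2\le4c^3/27$. This says $c\ge c_\star$, a contradiction. ∎

### A.4 Proofs of Theorem 6 and Corollary 7

Fix $0<c<c_\star$ and take $n,p$ from Proposition 5. Identify $u\in\mathbb R^n$ with the step function equal to $u_i$ on $(i-1,i]$. This is an isometry. By Lemma 14, some finite $\mathcal F\subset\mathcal U^\circ(n,p)$ has $S(\mathcal F)>c(np^2)^{1/3}$. Set
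$$M=\big\lceil(Tp/(nP))^{2/3}\big\rceil,\qquad K=\lfloor T/(nM)\rfloor .$$
Under the assumptions of Theorem 6, $M\to\infty$ and $K=(1+o(1))(TP^2/(np^2))^{1/3}$.

Nature plays the strategy of Proposition 4 in $K$ consecutive epochs. For large $M$, each epoch has a comparator with regret at least $c(np^2)^{1/3}$. Concatenate these comparators, and stay at $0$ in any remaining rounds. The total path length is at most $Kp/\sqrt M\le P$.

In the remaining rounds, nature uses the loss $\frac12\|\theta-y\|^2$, where $y$ is the point closest to $0$ with $\|y-x_t\|\le1$. Since $\|x_t\|\le2$, this gives nonnegative regret against $0$. The total regret is thus at least $(c-o(1))(TP^2)^{1/3}$. Letting $c\uparrow c_\star$ proves Theorem 6.

The first claim of Corollary 7 follows from Theorems 2 and 6. On a box, the first inequality in (2) separates over coordinates. Run Algorithm 1 in each coordinate, and use $\sum_i(TP_i^2)^{1/3}\le(dTP^2)^{1/3}$ for $\sum_iP_i\le P$. For the lower bound, nature runs its one-dimensional strategy in each coordinate with budget $P/d$, and adds the losses. ∎

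## B Proofs for bounded speed

Let $k=(2\gamma)^{1/3}\le1$ and $\varphi(s)=|s|+e^{-|s|}$. Put
$$\phi(r)=\varphi(kr),\qquad\psi(r)=\phi(r)+\gamma|r|=\varphi(kr)+\tfrac{k^2}2|kr| .$$
By Lemma 12(iii), $\Phi_\phi(\mathcal D_\gamma R)=\Phi_\psi(R)$.

We have $\varphi(s)\ge\max\{1,|s|\}$ and $\varphi''(s)+|s|=\varphi(s)$. Moreover, $\varphi''$ is nonnegative and $1$-Lipschitz. Let $Z$ have mean zero, variance at most $1$, and $\mathbb E|Z|^3\le2$. Taylor's theorem gives, for an absolute constant $C$,
$$\mathbb E\psi(r+Z)\le\big(1+\tfrac{k^2}2+Ck^3\big)\phi(r).\tag{8}$$
If the variance equals $1$, it also gives
$$\mathbb E\psi(r+Z)\ge\big(1+\tfrac{k^2}2-Ck^3\big)\phi(r).\tag{9}$$

### B.1 Proof of the upper bound in Theorem 9

Given the past plays $x_i$ and corrected gradients $\hat g_i$, let $\varepsilon_i\in\{\pm1\}$ be independent with means $\hat g_i$. The learner only computes expectations over these signs, so it is deterministic. Define $R_1=-\operatorname{dist}(\cdot,\Theta)$ and
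$$R_{t+1}=\mathcal D_\gamma\big(R_t+\varepsilon_t(x_t-\theta)-\tfrac12(x_t-\theta)^2\big),\qquad\Psi_t=\mathbb E\Phi_\phi(R_t).$$
For a candidate play $x$, let
$$J_\pm(x)=\mathbb E\Phi_\psi\big(R_t\pm(x-\theta)-\tfrac12(x-\theta)^2\big).$$
These functions are continuous, and at $x=x_t$,
$$\Psi_{t+1}=\tfrac12(J_++J_-)+\tfrac12\hat g_t(J_+-J_-).$$
Choose $x_t$ and $\hat g_t$ by Lemma 13 with $\chi=J_+-J_-$. The last term is then nonpositive.

We bound the first term pointwise in $\theta$. Write $\Delta=x_t-\theta$, $r=R_t'(\theta)$, $Q=e^{-\Delta^2/2}\cosh\Delta$ and $b=\Delta-\tanh\Delta$. Then
$$\frac12\sum_\pm e^{\pm\Delta-\Delta^2/2}\,\psi(r+\Delta\mp1)=Q\,\mathbb E\psi(r+b+Z),$$
where $Z$ is a biased sign minus its mean. Since $\psi$ is $2k$-Lipschitz and $\phi\ge1$, inequality (8) bounds this by
$$\phi(r)\exp\big(\tfrac{k^2}2+Ck^3+2k|b|+\log Q\big).$$

Now $-\log Q=\int_0^{|\Delta|}(s-\tanh s)\,ds\ge c_0\min\{\Delta^4,|\Delta|\}$ for an absolute $c_0>0$. Also $|b|\le\min\{|\Delta|^3,|\Delta|\}$. For $k\le c_0/2$, it follows that $2k|b|+\log Q\le O(k^4)$, uniformly in $\Delta$. Hence $\Psi_{t+1}\le e^{k^2/2+O(k^3)}\Psi_t$.

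For a comparator of speed at most $\gamma$, inequality (2), Lemma 13, Jensen's inequality and Lemma 12(i) give
$$\operatorname{Reg}_T(u)\le\mathbb E\max R_{T+1}\le\log\frac{\Psi_{T+1}}{2k}.$$
Since $\Psi_1=D+2\varphi(k)\le5$, the upper bound follows. ∎

### B.2 Proof of the lower bound in Theorem 9

Fix a small $\gamma_0$, and define $k,\phi,\psi$ using $\gamma_0$. Let $R_1=-|\theta|$ and $R_{t+1}=\mathcal D_{\gamma_0}(R_t+\xi_t\theta-\theta^2/2)$. Lemma 12(iii), Lemma 12(iv) and (9) give
$$\mathbb E\Phi_\phi(R_{n+1})\ge\big(1+\tfrac{k^2}2-Ck^3\big)^n\,\Phi_\phi(R_1).$$
The function $R_{n+1}$ is obtained from a $1$-strongly concave function by inserting a flat piece of length $2\gamma_0$. Since $\phi(r)\le1+k|r|$, we get
$$\Phi_\phi(R_{n+1})\le\big(\sqrt{2\pi}+2\gamma_0+2k\big)e^{\max R_{n+1}}.$$
Here $\max R_{n+1}$ is the maximum of $\langle u,\xi\rangle-\frac12\|u\|^2-|u_1|$ over paths $u\in\mathbb R^n$ of speed at most $\gamma_0$.

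Let $\mathcal W_n$ be the set of $u\in\mathbb R^{2n}$ for which $(0,u,0)$ has speed at most $\gamma_0$. Classify the paths in $\mathbb R^n$ by integers $j$ and $i$, with $|i|\le n$, such that
$$u_1/\gamma_0\in[j,j+1),\qquad u_n/\gamma_0\in[j+i,j+i+1).$$
Translate a class by $-j\gamma_0$ and concatenate with reversals, as in A.3. This shows that each class has $S\le\frac12S(\mathcal W_n)$. The penalty $|u_1|$ makes the sum over $j$ converge, so
$$\mathbb Ee^{\max R_{n+1}}\le C(\gamma_0)\,n\,e^{S(\mathcal W_n)/2}.$$
It follows that $\liminf_nS(\mathcal W_n)/(2n)\ge k^2/2-O(k^3)$.

Let $f_u$ be the linear interpolant of $(0,u,0)$ on $[0,2n+1]$. With $u_0=u_{2n+1}=0$, direct integration gives
$$\|u\|^2=\|f_u\|_{L^2}^2+\frac16\sum_{i=0}^{2n}(u_{i+1}-u_i)^2 .$$
Thus $\mathcal W_n$ embeds isometrically in $\{f_u:u\in\mathcal W_n\}\times[-\gamma_0,\gamma_0]^{2n+1}$. Moreover,
$$S([-\gamma_0,\gamma_0])=\log\big(1+2\gamma_0/\sqrt{2\pi}\big)\le\gamma_0=k^3/2.$$

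Let $\epsilon>0$. By Lemma 14, we can choose $\gamma_0$, an integer $n'$, and a finite family $\mathcal F$ of $\gamma_0$-Lipschitz functions on $[0,n']$ that vanish at both ends, such that
$$S(\mathcal F)>(1-\epsilon)\,\tfrac12(2\gamma_0)^{2/3}n' .$$
Apply Proposition 4 with $M=\lceil(\gamma_0/\gamma)^{2/3}\rceil$ in $\lfloor T/(n'M)\rfloor$ epochs, and treat the remaining rounds as in A.4. The concatenated comparator has speed at most $\gamma_0M^{-3/2}\le\gamma$. The regret against it is at least $(1-\epsilon-o(1))\frac12(2\gamma)^{2/3}T$. ∎

## C Proof of Theorem 11 for Euclidean path length

Fix a round $t$. We drop its index, except on $\lambda_t$, and use primes for round $t+1$. Put $W=\|w\|$ and $\bar w=x-m$, so that $w=\bar w+\nu$. Put $b=\|\bar w\|/(10\lambda_t)$. By induction $m\in\Theta$, because $m\in\Theta$ implies $\|\bar w\|\le\min\{2,W\}$ and $b\le0.002$. Note also that $\|\hat g\|\le1$.

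**Step 1: the algorithm is well defined.** We show by induction that $\|s\|<\lambda_t$ and $W\le3.3$. From $\eta\lambda_t^2=100+\eta\|s\|^2$ we get
$$\eta\lambda_t\le W+100/\lambda_t\le4.3,\tag{10}$$
so $\eta<1$. Since $s'=(1-\eta)s+\bar w-\hat g$, we have $\|s'\|\le\|s\|-W+3$. The segment $[s,s']$ therefore lies in the ball of radius $\sigma=\|s\|+\Delta$, where $\Delta=(3-W)_+$. Moreover,
$$\eta(\sigma^2-\|s\|^2)=2W\Delta+\eta\Delta^2\le9 .$$
Hence $\sigma<\lambda_t$ and $100/(\lambda_t^2-\sigma^2)\le1.1\eta$. If $\Delta=0$, then $W'\le W$. Otherwise, $W'\le1.1(W+\eta\Delta)\le3.3$.

**Step 2: a one-round inequality.** Let $F_t(s)=-50\log(1-\|s\|^2/\lambda_t^2)$. Then $\nabla F_t(s_t)=w_t$ and $0\le F_{t+1}\le F_t$ on the domain of $F_t$. The Hessian of $F_t$ at a point $z$ has norm at most $200\lambda_t^2/(\lambda_t^2-\|z\|^2)^2$. By Step 1 and (10), on $[s,s']$ this is at most
$$H:=(W+100/\lambda_t)^2/40\le\tfrac12 .$$
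Since $\|s'-s\|^2\le2+2\|\nu\|^2$, we obtain
$$F_{t+1}(s')-F_t(s)\le\langle w,s'-s\rangle+H+\tfrac12\|\nu\|^2.\tag{11}$$

Define
$$U_t(\theta)=\langle s_t,\theta-m_t\rangle-F_t(s_t)-2\lambda_t\|\theta-m_t\| .$$
This function is nonpositive and $3\lambda_t$-Lipschitz. We claim that for $\theta\in\Theta$,
$$\ell_t(x_t)-\ell_t(\theta)\le U_{t+1}(\theta)-U_t(\theta)+410/\lambda_t^2 .\tag{12}$$

Put $v=\theta-x$. Then $\theta-m'=(1-b)\bar w+v$. Using (11) and $\lambda_{t+1}-\lambda_t\le1/(2\lambda_t)$,
$$\begin{aligned}U_{t+1}(\theta)-U_t(\theta)\ge{}&\langle\hat g+\nu,\nu-v\rangle-b\langle s',\bar w\rangle+2\lambda_t\big(\|\theta-m\|-\|\theta-m'\|\big)\\&-\frac{\|v\|+W}{\lambda_t}-H-\tfrac12\|\nu\|^2 .\end{aligned}$$
We bound the first four terms.

- We have $\langle\nu,v\rangle\le0$ and $\langle\hat g,\nu\rangle\ge0$, and $\hat g-g$ is a nonnegative multiple of $\nu$. So the first term is at least $-\langle g,v\rangle+\|\nu\|^2$. By (2), this is at least $\ell_t(x_t)-\ell_t(\theta)+\frac12\|v\|^2+\|\nu\|^2$.
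- Since $\|s'\|\le\lambda_t$, the second term is at least $-\|\bar w\|^2/10$.
- Let $\vartheta$ be the angle between $\bar w$ and $(1-b)\bar w+v$, taken to be $0$ if either vector vanishes. By convexity of the norm, the third term is at least $\frac15\|\bar w\|^2\cos\vartheta$. We also have
$$(1-b)^2\|\bar w\|^2(1-\cos\vartheta)\le2\|v\|^2 .$$
This is immediate if $\|v\|\ge(1-b)\|\bar w\|$. Otherwise the angle is acute, and $1-\cos\vartheta\le\sin^2\vartheta\le\|v\|^2/((1-b)\|\bar w\|)^2$. So the third term is at least $\frac15\|\bar w\|^2-0.41\|v\|^2$.
- For the fourth term, use $\|v\|/\lambda_t\le0.09\|v\|^2+3/\lambda_t^2$.

The terms in $\|v\|^2$ cancel. Cauchy–Schwarz gives $\frac12\|\nu\|^2+\frac1{10}\|\bar w\|^2\ge W^2/12$. With $z=\lambda_tW$, we conclude that
$$\begin{aligned}\ell_t(x_t)-\ell_t(\theta)-U_{t+1}(\theta)+U_t(\theta)&\le\frac1{\lambda_t^2}\Big[\frac{(z+100)^2}{40}+z+3-\frac{z^2}{12}\Big]\\&=\frac1{\lambda_t^2}\Big[253+6z-\frac{7z^2}{120}\Big].\end{aligned}$$
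The last bracket is at most $253+1080/7<410$, which proves (12).

**Step 3: summation.** Sum (12) at $\theta=u_t$. We have
$$U_{T+1}\le0,\qquad U_1(u_1)\ge-400,\qquad U_t(u_{t-1})-U_t(u_t)\le3\lambda\|u_t-u_{t-1}\|.$$
Also $\sum_t\lambda_t^{-2}\le T/\lambda^2+\log(1+T)$. This gives the first bound. Taking $\lambda=100+(820T/(3P))^{1/3}$, or $\lambda\to\infty$ if $P=0$, gives the second.

**Step 4: unknown path length.** Let $q_t(\theta)=\frac12\|\theta-x_t+g_t\|^2$. By (2), $\ell_t(x_t)-\ell_t(\theta)\le q_t(x_t)-q_t(\theta)$. On $\Theta$, the function $q_t$ is $1$-strongly convex with gradients of norm at most $3$. It is therefore $\frac19$-exp-concave.

Run copies of Algorithm 2 on the losses $q_t$, rescaled for $G=3$, with parameters $\lambda=100\cdot2^j\le200\sqrt T$, $j\ge0$. Let $x_t$ be their exponentially weighted average. For $\alpha$-exp-concave losses and $N$ experts, this average has regret at most $\alpha^{-1}\log N$ against every expert [16, Section 3.3].

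If $P(u)\le T$, some copy has regret $O((TP(u)^2)^{1/3}+\log2T)$ by Step 3. If $P(u)>T$, the bound $T/2$ from (2) suffices. ∎

## D Auxiliary lemmas

**Lemma 12.** *Let $R:\mathbb R\to\mathbb R$ be concave and tend to $-\infty$ at $\pm\infty$. Let $\phi\ge0$ be even and continuous.*

*(i) We have $\int e^R|R'|=2e^{\max R}$.*

*(ii) Let $R$ be strongly concave, and put $c=\phi(\lambda)/\lambda$. Then $\mathcal E_\lambda R$ is concave, is $\lambda$-Lipschitz, and tends to $-\infty$ at $\pm\infty$. If $\phi(r)\ge c|r|$ for $|r|\ge\lambda$, then $\Phi_\phi(\mathcal E_\lambda R)\le\Phi_\phi(R)$. Equality holds if $\phi(r)=c|r|$ for $|r|\ge\lambda$.*

*(iii) We have $\Phi_\phi(\mathcal D_\gamma R)=\Phi_\psi(R)$, where $\psi(r)=\phi(r)+\gamma\phi(0)|r|$.*

*(iv) For $\xi\sim N(0,1)$, we have $\mathbb E\Phi_\phi(R+\xi\theta-\theta^2/2)=\int e^{R(\theta)}\,\mathbb E\phi(R'(\theta)+\xi)\,d\theta$.*

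*Proof.* (i) Integrate $(e^R)'$ on each side of a maximizer.

(ii) Let $\theta_\pm$ maximize $R(\theta)\pm\lambda\theta$. Then $\mathcal E_\lambda R=R$ on $[\theta_-,\theta_+]$. It is linear with slope $\lambda$ to the left of this interval, and with slope $-\lambda$ to the right. On $(\theta_+,\infty)$ we have $R'\le-\lambda$, so
$$\int_{\theta_+}^\infty e^R\phi(R')\ge c\int_{\theta_+}^\infty e^R|R'|=c\,e^{R(\theta_+)}=\int_{\theta_+}^\infty e^{\mathcal E_\lambda R}\,\phi(\lambda).$$
The left tail is symmetric. The equality case is clear from the display.

(iii) The operator $\mathcal D_\gamma$ cuts the graph at a maximizer and inserts a flat piece of length $2\gamma$. This adds $2\gamma\phi(0)e^{\max R}$ to the potential. Now apply (i).

(iv) Use Tonelli's theorem and the identity $\mathbb E[e^{\xi\theta-\theta^2/2}\phi(r+\xi-\theta)]=\mathbb E\phi(r+\xi)$. ∎

**Lemma 13.** *Let $\chi$ be continuous on the interval $\Theta$, and choose $x$ and $\hat g$ by the rules in steps 2 and 3 of Algorithm 1. Then $\hat g\chi(x)\le0$, and $g(x-\theta)\le\hat g(x-\theta)$ for all $\theta\in\Theta$.*

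*Proof.* Only the case $g\chi(x)>0$ needs checking. In that case, either $x$ is the left endpoint and $g>0$, or $x$ is the right endpoint and $g<0$. So $g(x-\theta)\le0=\hat g(x-\theta)$. ∎

**Lemma 14.** *The functional $S$ is monotone, invariant under translations and linear isometries, and additive over products. The functional $e^S$ is subadditive over unions. Finally, $S(\mathcal U)$ is the supremum of $S$ over finite subsets of $\mathcal U$.*

*Proof.* By definition, $S$ depends only on the inner products between members of $\mathcal U$. For $\mathcal U\subset\mathbb R^n$,
$$e^{S(\mathcal U)}=(2\pi)^{-n/2}\int\sup_{u\in\mathcal U}e^{-\|y-u\|^2/2}\,dy .$$
These two facts give all but the last claim. The last follows by monotone convergence along a countable dense subset of $\mathcal U$. ∎

**Lemma 15 (Mixability of the squared loss, Vovk [15]).** *For every probability measure $\pi$ on $\mathbb R$, there is $x\in[-1,1]$ such that*
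$$\int e^{-(z-y)^2/2}\,\pi(dz)\le e^{-(x-y)^2/2}\qquad\text{for all }y\in[-1,1].$$
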